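# Memoryless Boundary Regulators for Constrained Parabolic Systems and Uniqueness from a Single Flux Snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a memoryless Dirichlet boundary feedback can hold a linear parabolic system, started at rest, within arbitrarily tight pointwise state constraints under all bounded distributed disturbances. The system is symmetric and stable, the domain is smooth and of dimension at least two, and the control amplitude is finite but not prescribed. The answer rests on a uniqueness theorem. For coefficients analytic near a piece of the boundary, the flux of a local Dirichlet solution at one instant, on any open part of that piece, determines the solution at that instant if and only if the piece is nowhere analytic. When such a piece exists, we prove that every tolerance can be met at one interior point by a three-position regulator, and on any nonseparating compact interior set of measure zero by a proportional regulator with finitely many sensors. The boundary profiles depend on the tolerance. In contrast, with one sensor at the constrained point and a fixed profile, all memoryless and hysteresis regulators obey a common positive lower bound on the tolerance, whatever their amplitude. For the heat equation observed at the center of a ball, this holds even when the profile is free.

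**Keywords:** Parabolic equations, minimax feedback, Dirichlet boundary controls, state constraints, three-position regulators, unique continuation, free boundaries.

## 1 Introduction

The subject of this paper is the feasibility of *minimax feedback* control for parabolic systems with distributed disturbances, Dirichlet boundary controls, and pointwise state constraints. Mordukhovich and Zhang [17] analyzed open-loop saddle points for such systems, with robust control as their motivation. The feedback problem behind their work comes from the regulation of groundwater [15, 16]. One observes the state at an interior point $x_0$ and seeks a law $u=F(y(t,x_0))$ that keeps $|y(t,x_0)|\le\eta$ under every admissible disturbance. Mordukhovich [15] proposed suboptimal three-position laws, and Mordukhovich and Seidman [16] gave conditions for winning and losing strategies in an associated game.

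Before a cost can be minimized over such laws, one must know whether any of them meets the constraint. We study this question for small $\eta$, allowing any finite control amplitude. It turns out to depend on the spatial profile of the control and on the analyticity of the boundary. The standing assumptions are a smooth bounded connected domain in $\mathbf R^N$, $N\ge2$, a symmetric stable operator, and zero initial state for the controlled system. There are three main results.

1. Let the coefficients be analytic near an open piece $\gamma$ of the boundary. A single snapshot of the flux on an arbitrary open part of $\gamma$ determines the simultaneous state of every local Dirichlet solution exactly when $\gamma$ is nowhere analytic (Theorem 3.3).
2. If such a piece exists, proportional regulators achieve every tolerance on any compact interior set of measure zero with connected complement. Three-position regulators do so at a single point (Theorems 5.2 and 5.3).
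3. With one sensor at the constrained point and a fixed profile, no memoryless or hysteresis regulator achieves a tolerance below a positive constant independent of its amplitude. For the heat equation at the center of a ball, freedom in the profile does not help (Theorem 6.2).

Our profiles come from a separation argument, and we do not estimate their size or optimize an energy cost.

Section 2 defines the regulators and the minimax problem.

Section 3 proves the uniqueness theorem. Overdetermined flux conditions for the solution with constant initial temperature were studied by Savo [19], at all times, and by Cavallina and Pinamonti [8], at a sequence of times. Here the solution is arbitrary and local, and only one instant is used. That overdetermined elliptic problems force analytic boundaries is a classical principle; see Kinderlehrer, Nirenberg and Spruck [11], Williams [20], and Salo and Shahgholian [18]. Our difficulty is that a time slice of a parabolic solution satisfies no closed elliptic system. We use the hodograph transformation of [11] and the parameter method for analyticity from [2, 12], and we close the system with a parabolic unknown constructed by null controllability.

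Section 4 deduces that a fixed boundary profile can imitate any distributed actuator, as seen from a thin interior set and uniformly for all time. This differs from tracking controllability [6], where the time dependence of the control is chosen for a known target.

Section 5 constructs the regulators. Static Dirichlet feedback goes back at least to Lasiecka and Triggiani [13], whose aim was stabilization rather than a prescribed pointwise tolerance.

Section 6 proves the lower bound. Berger, Ilchmann and Ryan [7] point out that the standard funnel controller can fail for a boundary-controlled heat equation. Our bound covers all rate-independent laws at once.

Throughout, $*$ denotes convolution in time, a hat denotes the Laplace transform, and $\partial_\nu$ is the outer conormal derivative. Positive constants $C,c$ may change from line to line.

## 2 Problem Formulation and Regulators

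The controlled system is

$$
\begin{cases}
\partial_t y+Ay=w &\text{in }(0,T)\times\Omega,\\
y(0,x)=0, & x\in\Omega,\\
y=u &\text{on }(0,T)\times\Gamma,
\end{cases}\tag{2.1}
$$

where $\Gamma=\partial\Omega$. A measurable disturbance is *admissible* if $|w|\le1$. Given a compact set $K\subset\Omega$, the state constraint is

$$
|y(t,x)|\le\eta\qquad\text{for }t\in[0,T],\ x\in K.\tag{2.2}
$$

The first hypothesis below is always in force. The second is used only where stated.

**(H1)** $\Omega\subset\mathbf R^N$, $N\ge2$, is bounded, open and connected, with $C^\infty$ boundary. The operator $A=-\sum\partial_i(a_{ij}\partial_j)+a_0$ has real coefficients that are smooth near $\overline\Omega$, the matrix $(a_{ij})$ is symmetric and positive definite, and $a_0\ge0$.

An open set $\gamma\subset\Gamma$ is *nowhere analytic* if none of its nonempty open subsets is a real-analytic hypersurface.

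**(H2)** There is a nonempty, open, nowhere analytic set $\gamma\subset\Gamma$ such that the coefficients of $A$ are real-analytic in a neighborhood of $\gamma$ in $\mathbf R^N$.

For analytic coefficients, (H2) can be arranged by an arbitrarily $C^\infty$-small local deformation of any domain. Indeed, approximate a local graph of $\Gamma$ by a polynomial, add a small multiple of a smooth nowhere analytic function of one coordinate, and patch with a cutoff.

Let $S(t)$ be the Dirichlet semigroup generated by $-A$. Let $\varphi_k$ be an orthonormal basis of eigenfunctions, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and $\varphi_1>0$. The kernel $p(t,x,x')$ of $S(t)$, extended by zero for $t\le0$, is smooth on $\mathbf R\times\overline\Omega\times\overline\Omega$ away from $\{t=0,\ x=x'\}$. It decays exponentially with all derivatives as $t\to\infty$. As in [17], the solution for bounded data splits as $y=y_1+y_2$, where

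$$
y_1(t)=\int_0^tS(t-r)w(r)\,dr,\qquad
y_2(t,x)=-\int_0^t\!\!\int_\Gamma\partial_\nu p(t-r,x,\xi)\,u(r,\xi)\,d\xi\,dr .
$$

For a control $u(t,\xi)=g(\xi)v(t)$ with *profile* $g\in L^\infty(\Gamma)$, this gives

$$
y_2(\cdot,x)=k_g(\cdot,x)*v,\qquad k_g(t,x):=-\int_\Gamma\partial_\nu p(t,x,\xi)\,g(\xi)\,d\xi .\tag{2.3}
$$

We use the standard bounds

$$
\|S(t)b\|_\infty\le\|b\|_\infty,\qquad\|\nabla S(t)b\|_\infty\le Ct^{-1/2}\|b\|_\infty .\tag{2.4}
$$

At each interior point $x$, the maximum principle and interior estimates give, uniformly in $T$ and in admissible $w$,

$$
|y_1(t,x)|\le C_0,\qquad|y_1(t,x)-y_1(t',x)|\le C_0|t-t'|^{1/2}.\tag{2.5}
$$

Sensors at distinct points $x_1,\dots,x_m\in\Omega$ supply the observation $Y(t)=(y(t,x_j))_{j\le m}$.

**2.1. Definition.** A *rate-independent regulator* is a family $\mathcal R$ of pairs $(Y,u)$ defined on intervals $[0,t_1]$. It is closed under restriction to shorter such intervals and under the maps $(Y,u)\mapsto(Y\circ\theta,u\circ\theta)$, where $\theta$ is an increasing bi-Lipschitz bijection of $[0,t_1]$. It is *memoryless* if it is given by $u(t)\in F(Y(t))$ a.e., for a possibly set-valued map $F$.

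Relays with hysteresis and Preisach operators are rate-independent. A *process* of $\mathcal R$ on $[0,t_1]$ is a pair $(w,u)$, with $w$ admissible and $u$ bounded, whose observation satisfies $(Y,u)\in\mathcal R$.

**2.2. Definition.** The regulator $\mathcal R$ is *$\eta$-feasible* on $[0,T]$ if the following hold.

(i) Every process on $[0,t_1]$, $0\le t_1<T$, extends to a process on $[0,T]$ for each admissible extension of its disturbance. For $t_1=0$ this means existence of a process.

(ii) All processes on $[0,T]$ satisfy (2.2).

(iii) Their controls have a common finite bound in $L^\infty$.

It is *$\eta$-feasible for all time* if this holds for every $T$ with the same bound in (iii).

For a given class of regulators, the minimax problem is:

**(P)** find the infimum $\eta_*$ of those $\eta$ for which the class contains an $\eta$-feasible regulator.

If $K$ contains a ball, then $\eta_*>0$ for every class. To see this, take $w=1$ and compare $y+\eta$ with the solution in that ball having unit source and zero data. We therefore consider *thin* sets: compact sets $K\subset\Omega$ of Lebesgue measure zero with $\Omega\setminus K$ connected. Finite sets are thin, and adding finitely many points preserves thinness.

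## 3 Properties of Boundary Fluxes and Uniqueness Theorem

Let $\mathcal O$ be a relatively open subset of $\overline\Omega$ with $\mathcal O\cap\Omega$ connected, and let $I$ be an open interval containing $0$. A *local solution* is a function $y\in C^\infty(I\times\mathcal O)$ that satisfies $\partial_ty+Ay=0$ and vanishes on $I\times(\mathcal O\cap\Gamma)$. No initial condition is imposed. Time derivatives of local solutions are local solutions.

The first lemma uses the known device of lifting a time slice to an elliptic solution; cf. [14].

**3.1. Lemma.** *Let $y$ be a local solution. Every point of $\mathcal O$ has a relative neighborhood $\mathcal O'$ in which*

$$
\|\partial_t^jy(0)\|_{C^l(\mathcal O')}\le C_l\,C^j(2j)!\qquad(j,l\ge0).\tag{3.1}
$$

*If all the functions $\partial_\nu\partial_t^jy(0)$, $j\ge0$, vanish on one nonempty open subset of $\mathcal O\cap\Gamma$, then $y(0)=0$ in $\mathcal O$.*

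**Proof.** Put $Q_r=(-r,r)\times(B_r(x)\cap\Omega)$. Testing the equation with $\chi^2y$ and $\chi^2\partial_ty$, for suitable cutoffs $\chi$, gives

$$
\|\partial_ty\|_{L^2(Q_r)}\le C(R-r)^{-2}\|y\|_{L^2(Q_R)},\qquad r_0/2\le r<R\le r_0 .
$$

Applying this $j$ times with $R-r=r_0/(2j)$, we get

$$
\|\partial_t^jy\|_{L^2(Q_{r_0/2})}\le C^j(2j)!\,\|y\|_{L^2(Q_{r_0})}.
$$

Now (3.1) follows from Sobolev's inequality and local elliptic estimates, since $A^i\partial_t^jy=(-1)^i\partial_t^{i+j}y$ vanishes on $\Gamma$. The constants $C_l$ depend on $y$ only through $\|y\|_{L^2(Q_{r_0})}$.

Let $V=y(0)$. By (3.1), near every point of $\mathcal O$ and for small $|\tau|$, the series

$$
H(\tau,x)=\sum_{j\ge0}\frac{\tau^{2j}}{(2j)!}A^jV(x)
$$

converges in $C^\infty$ and solves the elliptic equation $-\partial_\tau^2H+AH=0$. Such a solution vanishes on a connected open set if it vanishes on an open subset, or has zero Cauchy data on an open boundary piece [3]. Under the hypothesis, $H$ has zero Cauchy data, so $V$ vanishes on an open set. Unique continuation for $H$ also shows that the set of points near which $V$ vanishes is closed in $\mathcal O\cap\Omega$. Hence $V=0$. □

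The next proposition is the main step.

**3.2. Proposition.** *Let the coefficients of $A$ be analytic near $\xi_0\in\mathcal O\cap\Gamma$. Suppose that a local solution satisfies $\partial_\nu y(0)=0$ on $\Gamma$ near $\xi_0$, while $\partial_\nu\partial_ty(0,\xi_0)\ne0$. Then $\Gamma$ is real-analytic near $\xi_0$.*

**Proof.** After an affine change of variables we may assume that $\xi_0=0$, that $a_{ij}(0)=\delta_{ij}$, and that $e_N$ is the inner normal at $0$. Primes refer to the first $N-1$ variables. Put $V=y(0)$ and $P=AV$. Then $P=0$ on $\Gamma$, and after multiplying $y$ by a constant we have $\nabla P(0)=e_N$.

*Step 1: a parabolic extension of $AP$ with zero past.* We construct $\delta>0$ and a function $Z$, smooth up to $\Gamma$ for $x$ near $0$, such that for these $x$

$$
\partial_tZ+AZ=0,\qquad Z|_\Gamma=0,\qquad Z=0\ \text{ for }t\le-\delta,\qquad Z(0)=AP.\tag{3.2}
$$

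Choose $[-\delta,0]\subset I$ and a cutoff $\chi_0$, compactly supported in $\mathcal O$ and equal to $1$ near $0$. Then $Z_1=\chi_0\partial_t^2y$ solves the Dirichlet problem in $(-\delta,0)\times\Omega$ with a source that vanishes near $x=0$.

By the null controllability theorem [10], any $L^2$ state can be driven to zero in any positive time by an $L^2$ source supported in a prescribed interior ball. Let $Z_2$ be such a trajectory, with $Z_2(-\delta)=Z_1(-\delta)$ and $Z_2(0)=0$. Extend $Z=Z_1-Z_2$ by zero for $t<-\delta$ and by the free evolution for $t>0$. This is a weak solution on $\mathbf R\times\Omega$ whose source vanishes near $x=0$. Local boundary regularity gives its smoothness there, and (3.2) follows.

*Step 2: a closed system.* Put $v_\beta=\partial^\beta V$ for $|\beta|\le2$, and $W=\sum_{i<N}v_{2e_i}$. Since $V$ and $\nabla V$ vanish on $\Gamma$, the Hessian of $V$ there is a multiple of $\nabla P\otimes\nabla P$. The condition $AV=0$ on $\Gamma$ forces this multiple to be zero. Thus all $v_\beta$ vanish on $\Gamma$.

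Consequently, the symmetric tensor of third derivatives of $V$ on $\Gamma$ is a multiple of $\nabla P\otimes\nabla P\otimes\nabla P$. This gives

$$
(\partial_NP)^2\,\partial_NW=|\nabla'P|^2\,\partial_Nv_{2e_N}\qquad\text{on }\Gamma.\tag{3.3}
$$

In particular, $\partial_NW(0)=0$. In the interior,

$$
Av_\beta=\partial^\beta P+R_\beta,\qquad R_\beta=[A,\partial^\beta]V.\tag{3.4}
$$

The commutator has order at most three. We fix an expression of $R_\beta$ as a linear combination, with analytic coefficients, of the functions $v_\alpha$, $|\alpha|\le2$, and their first derivatives.

*Step 3: hodograph variables with a parameter.* The map $x\mapsto z=(x',P(x))$ has a smooth inverse $X_0(z)=(z',\psi(z))$ on the closure of a small half-ball $B^+=\{|z|<r_0,\ z_N>0\}$. We have $\psi(0)=0$ and $\nabla\psi(0)=e_N$, and $\Gamma$ is locally the graph of $\psi(\cdot,0)$. From now on $v_\beta$ and $Z$ denote their compositions with $X_0$. Write $U=(\psi,(v_\beta),Z)$.

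Fix an even integer $n>N/2+2$. Let $\|\cdot\|_l$ be the norm of $H^l=H^l(B^+)$, and for even $l$ put

$$
\mathcal W^l=\{f:\ \partial_t^jf\in L^2(-2\delta,0;H^{l-2j}),\ 0\le j\le l/2\}.
$$

The trace at $t=0$ maps $\mathcal W^n$ boundedly into $H^{n-1}$. For $r<r_0/2$, let $\mathcal X_r$ be the Hilbert space of all $\dot U=(\dot\psi,(\dot v_\beta),\dot Z)$ such that:

- $\dot\psi,\dot v_\beta\in H^n$ and $\dot Z\in\mathcal W^n$;
- all components vanish for $|z|>r$;
- $\dot v_\beta$ and $\dot Z$ vanish on $\{z_N=0\}$, and $\dot Z$ vanishes for $t<-\delta$.

Choose $\chi\in C_c^\infty(\{|z|<r\})$ with $\chi(0)=1$. For small $a\in\mathbf R^{N-1}$ and $\dot U\in\mathcal X_r$, denote the components of $U+\dot U$ by tildes and set

$$
X(z)=(z'+\chi(z)a,\ \tilde\psi(z)).
$$

Let $D_i$ be the vector field in $z$ that corresponds to $\partial/\partial x_i$ under $X$. Define $A_X$ and $R_{\beta,X}$ from $A$ and $R_\beta$ by replacing derivatives with the $D_i$ and evaluating the coefficients at $X(z)$. Consider the map $E(a,\dot U)$ with components

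$$
\begin{aligned}
E^1&=A_Xz_N-\tilde Z(0)&&\in H^{n-2},\\
E^2_\beta&=A_X\tilde v_\beta-D^\beta z_N-R_{\beta,X}(\tilde v)&&\in H^{n-2},\\
E^3&=\partial_t\tilde Z+A_X\tilde Z&&\in\mathcal W^{n-2},\\
E^4&=\Big[(D_Nz_N)^2D_N\tilde W-\sum_{i<N}(D_iz_N)^2D_N\tilde v_{2e_N}\Big]_{z_N=0}&&\in H^{n-3/2}.
\end{aligned}
$$

The last space is taken on the flat face of $B^+$.

The map $E$ is real-analytic near $(0,0)$. Indeed, for $l>N/2$ the space $H^l$ is a Banach algebra that acts by multiplication on each $H^{l'}$, $0\le l'\le l$. Inversion of the Jacobian matrix and composition with an analytic coefficient are analytic operations in these algebras.

The map $\Phi_a(z)=(z'+\chi(z)a,z_N)$ preserves $z_N$ and is the identity for $|z|\ge r$. Since $U$ is smooth, $\dot U_a:=U\circ\Phi_a-U$ belongs to $\mathcal X_r$ and tends to zero as $a\to0$. For this element, $X=X_0\circ\Phi_a$ and $P\circ X=z_N$. Therefore (3.2)–(3.4) give

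$$
E(a,\dot U_a)=0\qquad\text{for small }a.\tag{3.5}
$$

*Step 4: the linearization is bounded below.* Let $\Lambda=\partial_{\dot U}E(0,0)$, whose differential expression does not involve $\chi$ or $r$. We claim that for small $r$

$$
\|\dot U\|\le C\|\Lambda\dot U\|\qquad(\dot U\in\mathcal X_r).\tag{3.6}
$$

All constants in this step are independent of $r$.

For fixed $f$, varying $\psi$ changes $D_if$ by $-(D_i\dot\psi)D_Nf$ to first order. At the origin we have $D_i=\partial_i$, $a_{ij}=\delta_{ij}$ and $\partial_NW=0$. Hence the principal parts of the linearizations of $E^1$, $\sum_{i<N}E^2_{2e_i}$ and $E^4$, with coefficients frozen at $0$, are

$$
\Delta\dot\psi,\qquad-\Delta\dot W+\Delta'\dot\psi,\qquad\partial_N\dot W|_{z_N=0}.\tag{3.7}
$$

Together with $\dot W|_{z_N=0}=0$, they form an elliptic boundary problem for $(\dot\psi,\dot W)$. The determinant of the interior symbol is $-|\xi|^4$. For a tangential frequency of length $\rho>0$, the decaying solutions of the homogeneous interior equations are

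$$
\dot\psi=c_1e^{-\rho z_N},\qquad\dot W=\big(c_2+\tfrac12c_1\rho z_N\big)e^{-\rho z_N}.
$$

The conditions $\dot W=\partial_N\dot W=0$ at $z_N=0$ force $c_1=c_2=0$, so the complementing condition holds. By the estimate of Agmon, Douglis and Nirenberg [1], $\|\dot\psi\|_n+\|\dot W\|_n$ is bounded by a constant times the sum of $\|\dot\psi\|_0+\|\dot W\|_0$ and the norms of (3.7) in $H^{n-2}$, $H^{n-2}$ and $H^{n-3/2}$.

The full linearizations differ from (3.7) by principal terms whose smooth coefficients vanish at $0$, by terms of lower order, and by $\dot Z(0)$. For functions vanishing when $|z|>r$, Poincaré's inequality gives $\|f\|_{l-1}\le Cr\|f\|_l$. In particular,

$$
\|\dot Z(0)\|_{n-2}\le Cr\|\dot Z(0)\|_{n-1}\le Cr\|\dot Z\|_{\mathcal W^n}.
$$

All these remainders are thus bounded by $Cr\|\dot U\|$, and

$$
\|\dot\psi\|_n\le C\|\Lambda\dot U\|+Cr\|\dot U\|.\tag{3.8}
$$

The linearizations of $E^2_\beta$ and $E^3$ are scalar elliptic and parabolic Dirichlet problems for $\dot v_\beta$ and $\dot Z$. They contain at most two derivatives of $\dot\psi$, and the elliptic ones are coupled through at most one derivative of $\dot v$. Since $\dot Z$ vanishes near the initial time, the standard estimates [9, §§6.3, 7.1] yield

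$$
\|\dot v\|_n+\|\dot Z\|_{\mathcal W^n}\le C\big(\|\Lambda\dot U\|+\|\dot\psi\|_n+\|\dot v\|_{n-1}\big).
$$

Combining this with (3.8) and taking $r$ small proves (3.6).

*Step 5: conclusion.* Fix such an $r$. The spaces are Hilbert spaces, so $\Lambda$ has the bounded left inverse $\Lambda^+=(\Lambda^*\Lambda)^{-1}\Lambda^*$. By the analytic implicit function theorem, the equation $\Lambda^+E(a,\dot U)=0$ has a unique small solution, which is analytic in $a$. By (3.5), this solution is $\dot U_a$. Its first component at $z=0$ equals $\psi(a,0)$. Hence $\psi(\cdot,0)$ is analytic near $0$. □

**3.3. Theorem.** *Let the coefficients of $A$ be analytic near a nonempty open set $\gamma\subset\Gamma$. The following are equivalent.*

(a) *$\gamma$ is nowhere analytic.*

(b) *Every local solution whose flux $\partial_\nu y(0)$ vanishes on a nonempty open subset of $\gamma\cap\mathcal O$ satisfies $y(0)=0$ in $\mathcal O$.*

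**Proof.** Assume (a), and let $\partial_\nu y(0)=0$ on a nonempty open set $\gamma'\subset\gamma\cap\mathcal O$. Suppose that $\partial_\nu\partial_t^jy(0)\not\equiv0$ on $\gamma'$ for some $j$, and take the least such $j\ge1$. Proposition 3.2, applied to $\partial_t^{j-1}y$, produces an analytic piece of $\gamma$, contrary to (a). So all these fluxes vanish, and Lemma 3.1 gives (b).

Conversely, let $\gamma$ be analytic near some point. The Cauchy–Kovalevskaya theorem gives functions $f_0,f_1$ near that point with $Af_j=jf_j$, and with $f_j=0$, $\partial_\nu f_j=1$ on $\Gamma$. The local solution $y=f_0-e^{-t}f_1$ has zero flux at $t=0$, but $Ay(0)=-f_1\not\equiv0$. □

**3.4. Corollary.** *Under* (H2), *the map $y_0\mapsto\partial_\nu S(t_0)y_0|_\gamma$ is injective on $L^2(\Omega)$ for each $t_0>0$. In particular, the functions $\partial_\nu\varphi_k|_\gamma$, $k\ge1$, are linearly independent.*

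**Proof.** Apply Theorem 3.3 to $S(t_0+t)y_0$ and use the injectivity of $S(t_0)$. □

Independence of this kind, across different eigenvalues, is a hypothesis in Barbu's boundary stabilization method [5].

## 4 Approximation of Distributed Actuators by Boundary Profiles

**4.1. Theorem.** *Assume* (H2), *and let $K$ be thin. For every $b\in L^\infty(\Omega)$ and $\varepsilon>0$ there is $g\in C_c^\infty(\gamma)$ such that*

$$
\int_0^\infty\max_{x\in K}\big|k_g(t,x)-(S(t)b)(x)\big|\,dt<\varepsilon.\tag{4.1}
$$

*Consequently, for every bounded signal $v$, the responses to the boundary control $g(\xi)v(t)$ and to the source $b(x)v(t)$ differ on $K$ by at most $\varepsilon\|v\|_\infty$ at all times.*

**Proof.** A continuous linear functional on $L^1(0,\infty;C(K))$ is given by a bounded, weak\* measurable family of signed measures $\mu_r$ on $K$. Suppose that it annihilates $k_g$ for all $g\in C_c^\infty(\gamma)$. The function

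$$
z(t,x')=\int_0^\infty\!\!\int_Kp(t+r,x,x')\,\mu_r(dx)\,dr
$$

is a local solution on $\mathbf R\times(\overline\Omega\setminus K)$, by the smoothness and decay of $p$. By (2.3), the annihilation condition says that $\partial_\nu z(0)=0$ on $\gamma$. Theorem 3.3 gives $z(0)=0$ in $\Omega\setminus K$. Since $K$ has measure zero, Fubini's theorem yields

$$
\int_0^\infty\!\!\int_K(S(r)b)(x)\,\mu_r(dx)\,dr=\int_{\Omega\setminus K}z(0,x')\,b(x')\,dx'=0 .
$$

The Hahn–Banach theorem now gives (4.1). The last assertion follows by convolution. □

## 5 Memoryless Regulators under Worst Disturbances

We first transfer a distributed feedback design to the boundary. Write $\|\cdot\|_K$ for the maximum norm on $[0,T]\times K$.

**5.1. Lemma.** *Assume* (H2). *Let $K$ be thin, $x_1,\dots,x_m\in K$, and $b_1,\dots,b_m\in L^\infty(\Omega)$. Suppose that, for every $T$ and every bounded $f$, the solution of*

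$$
\partial_tz+Az=f+\sum_jb_j\,z(t,x_j),\qquad z(0)=0,\qquad z|_\Gamma=0\tag{5.1}
$$

*satisfies $\|z\|_K\le(\eta/2)\|f\|_\infty$. Then there are $g_j\in C_c^\infty(\gamma)$ for which the proportional regulator*

$$
u(t,\xi)=\sum_jg_j(\xi)\,y(t,x_j)\tag{5.2}
$$

*is $\eta$-feasible for all time.*

**Proof.** Choose $g_j$ by applying Theorem 4.1 to $b_j$. The closed loop is a linear Volterra equation for $Y$ with a smooth kernel, so it has a unique global solution.

Let $z$ have zero initial and boundary data and source $w+\sum b_jy(t,x_j)$, and put $e=y-z$. Then $\|e\|_K\le m\varepsilon\|y\|_K$. Moreover, $z$ solves (5.1) with $f=w+\sum b_je(t,x_j)$. Hence

$$
\|y\|_K\le\frac\eta2+m\varepsilon\Big(1+\frac\eta2\sum_j\|b_j\|_\infty\Big)\|y\|_K .
$$

For small $\varepsilon$, independent of $T$, this gives $\|y\|_K\le\eta$. The bound on $u$ follows from (5.2). □

**5.2. Theorem.** *Assume* (H2), *and let $K$ be thin. For every $\eta>0$ there is a regulator* (5.2), *with finitely many sensors in $\Omega$ and profiles in $C_c^\infty(\gamma)$, that is $\eta$-feasible for all time. If $K$ is finite, the sensors can be taken to be exactly the points of $K$.*

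**Proof.** We verify the hypothesis of Lemma 5.1, normalizing $\|f\|_\infty\le1$.

*General $K$.* We use a distributed feedback of the kind introduced by Azouani and Titi [4]. Take a finite nonnegative partition of unity $(\chi_j)$ on $\overline\Omega$ with supports of diameter at most $h$, and distinct points $x_j\in\Omega\cap\operatorname{supp}\chi_j$. Add these points to $K$ and put $b_j=-\kappa\chi_j$. Then

$$
\partial_tz+(A+\kappa)z=f+\kappa\Big(z-\sum_j\chi_jz(t,x_j)\Big).
$$

The right side is bounded by $1+C\kappa h\|\nabla z\|_\infty$. By (2.4),

$$
\|z\|_\infty\le\kappa^{-1}\big(1+C\kappa h\|\nabla z\|_\infty\big),\qquad
\|\nabla z\|_\infty\le C\kappa^{-1/2}\big(1+C\kappa h\|\nabla z\|_\infty\big).
$$

If $h\sqrt\kappa$ is small, these inequalities give $\|z\|_\infty\le2/\kappa$. Take $\kappa=4/\eta$.

*Finite $K=\{x_1,\dots,x_m\}$.* The eigenfunctions span a dense subspace of $C_0(\Omega)$. We may therefore fix $n$ such that the matrix $B=(\varphi_k(x_j))_{j\le m,\,k\le n}$ has rank $m$. For $\kappa\ge1$, put

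$$
b_j=-\kappa\sum_{k\le n}\varphi_k(x_j)\varphi_k .
$$

Let $\alpha(t)$ and $f_n(t)$ be the vectors of the first $n$ Fourier coefficients of $z$ and $f$. Write $(z(t,x_j))_j=B\alpha(t)+\rho(t)$.

The remainder $\rho$ comes from the modes on which the feedback does not act, so it is independent of $\kappa$. Extended by zero for $t<0$, it is bounded and $\frac12$-Hölder continuous uniformly in $f$, by (2.5). We have

$$
\alpha'=-\operatorname{diag}(\lambda_k)\,\alpha+f_n-\kappa B^{\mathsf T}(B\alpha+\rho).
$$

Thus $\frac12(|\alpha|^2)'\le-\lambda_1|\alpha|^2+C|\alpha|+\kappa|\rho|^2/4$, and so $|\alpha|\le C\sqrt\kappa$.

With the positive definite matrix $J=BB^{\mathsf T}$, it follows that $(B\alpha)'=-\kappa J(B\alpha+\rho)+O(\sqrt\kappa)$. Hence

$$
B\alpha(t)+\rho(t)=\int_0^\infty\kappa Je^{-\kappa Jr}\big(\rho(t)-\rho(t-r)\big)\,dr+O(\kappa^{-1/2})=O(\kappa^{-1/2}),
$$

uniformly in $t$ and $f$. It remains to take $\kappa$ large. □

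Now let $K=\{x_0\}$ and $Y(t)=y(t,x_0)$. The *three-position regulator* with profile $g$ is

$$
u(t,\xi)=g(\xi)v(t),\qquad
v(t)=\begin{cases}-M,&Y(t)>\eta/2,\\ 0,&|Y(t)|<\eta/2,\\ M,&Y(t)<-\eta/2.\end{cases}\tag{5.3}
$$

At a switching level, $v$ may take any value between the two adjacent positions. This is the structure proposed in [15], where the control is constant along the boundary.

**5.3. Theorem.** *Assume* (H2). *For every $x_0\in\Omega$ and $\eta>0$ there are $M>0$ and $g\in C_c^\infty(\gamma)$ for which* (5.3) *is $\eta$-feasible for all time.*

**Proof.** With $C_0$ from (2.5), put $M=\max\{2\lambda_1(C_0+2\eta),\,2C_0^2/\eta\}$. Theorem 4.1 with $b=\varphi_1/\varphi_1(x_0)$ gives a profile such that $k=k_g(\cdot,x_0)$ satisfies

$$
\int_0^\infty|k(t)-e^{-\lambda_1t}|\,dt<\frac{\eta}{16M}.\tag{5.4}
$$

To construct or extend a process, replace the two jumps in (5.3) by steep linear segments. The resulting Volterra equations have equicontinuous solutions $Y$ with $|v|\le M$. Along a subsequence, $Y$ converges uniformly and $v$ converges weakly\*. The limit satisfies (5.3), since the relay has a closed graph and convex values.

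For any process, write $Y=y_1(\cdot,x_0)+q+e$, where $q'=-\lambda_1q+v$ and $q(0)=0$. By (5.4), $|e|\le\eta/16$. Suppose that $|Y|$ first reaches $\eta$ at time $t_1$, say $Y(t_1)=\eta$. Let $t_1-\tau$ be the last earlier time at which $Y=\eta/2$. Between these times, $v=-M$ and $|q|\le C_0+2\eta$, so $q'\le-M/2$. Therefore

$$
\frac\eta2\le C_0\sqrt\tau-\frac{M\tau}2+\frac\eta8\le\frac{C_0^2}{2M}+\frac\eta8\le\frac{3\eta}8,
$$

a contradiction. □

For a fixed tolerance, the design survives small changes of the domain, including changes that make the boundary analytic.

**5.4. Corollary.** *Let $A=-\Delta$, $x_0\in\mathbf R^N$ and $\eta>0$. Among the domains satisfying* (H1) *and containing $x_0$, there is a $C^\infty$-open and dense set on which some regulator* (5.3) *with a smooth profile is $\eta$-feasible for all time.*

**Proof.** Domains satisfying (H2) are dense. Let $\Omega$ be one, and choose $C_0$ valid for all nearby domains. Take $M$ and $g$ as above, and extend $g$ smoothly to $\mathbf R^N$. The feasibility argument used only (2.5) and (5.4), with $\lambda_1$ as a fixed positive number. It therefore suffices to show that the kernels $k_i$ of domains $\Omega_i\to\Omega$ converge to $k$ in $L^1(0,\infty)$.

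The function $k_i$ is the time derivative at $x_0$ of the solution whose boundary value $g$ is switched on at $t=0$. By the maximum principle, these solutions are uniformly bounded and approach their steady states at a uniform exponential rate. Interior estimates give $|k_i|+|k_i'|\le Ce^{-ct}$, so the sequence is precompact in $L^1$.

For $s>0$, $\hat k_i(s)$ is the value at $x_0$ of the solution of $(s-\Delta)U=0$ in $\Omega_i$ with boundary value $g$. It converges to $\hat k(s)$, again by the maximum principle. This identifies the limit. □

## 6 Lower Bounds for Rate-Independent Regulators

We now show that the profile must vary with the tolerance and that (H2) cannot simply be omitted. In this section $K=\{x_0\}$, the only sensor is at $x_0$, and (H2) is not assumed.

**6.1. Lemma.** *For $g\in L^\infty(\Gamma)$, the kernel $k=k_g(\cdot,x_0)$ satisfies*

$$
\sup_{\mathbf R}|k^{(j)}|\le C^{j+1}(2j)!,\qquad|k(t)|+|k'(t)|\le Ce^{-c/t}\quad(t>0).\tag{6.1}
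$$

*If $k\not\equiv0$, then for every large $\sigma$ there is $s\in\mathbf C$ with*

$$
|s-\sigma|\le\sigma/4,\qquad|\hat k(s)|\ge e^{-C\sqrt\sigma}.\tag{6.2}
$$

**Proof.** Near $x_0$, the function $k_g$ is a bounded solution of the homogeneous equation for all real $t$. Estimate (3.1), applied to its time translates, gives the first bound in (6.1). Since $k=0$ for $t\le0$, the second follows from Taylor's formula at $0$, of order a small multiple of $1/t$.

Let $U_0$ be the bounded $A$-harmonic extension of $g$. Then $\hat k(s)=U_s(x_0)$, where $U_s=U_0-s(s+A)^{-1}U_0$ solves $(s+A)U_s=0$ in $\Omega$. For $\operatorname{Re}z\ge1$ and $\lambda\ge0$ we have $|z^2+\lambda|\ge1$. By the spectral theorem and interior estimates, $\hat k(z^2)$ therefore extends holomorphically to $\operatorname{Re}z\ge1$ with polynomial growth. Choose $c$ and $n$ so that $f(z)=cz^{-n}\hat k(z^2)$ is bounded by $1$ there. Fix a real $z_1>1$ with $f(z_1)\ne0$.

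Put $R=\sqrt\sigma$, and let $e^{-\mu}$ be the maximum of $|f|$ on the circle $|z-R|=R/10$. The Green function $\log|(z+R-2)/(z-R)|$ of the half-plane is at most $\log21$ on this circle and at least $c/R$ at $z_1$. The maximum principle outside the circle gives $\log|f(z_1)|\le-c\mu/R$. Thus $\mu\le CR$, which proves (6.2). □

**6.2. Theorem.** *Let $0<T<\infty$, and consider either of the following cases.*

(a) *The controls have the form $u(t,\xi)=g(\xi)v(t)$ with a fixed $g\in L^\infty(\Gamma)$.*

(b) *$A=-\Delta$, $\Omega$ is a ball centered at $x_0$, and the dependence of $u$ on $\xi$ is unrestricted.*

*Then there is $\eta_0>0$ such that no rate-independent regulator observing only $y(t,x_0)$ is $\eta$-feasible on $[0,T]$ for any $\eta<\eta_0$. The constant $\eta_0$ does not depend on the bound on the controls. The conclusion remains true if only disturbances independent of $x$ are admitted.*

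**Proof.** The idea is that the disturbance can slightly reparametrize the observation in time. Rate independence then forces the same reparametrization of the control, whose later effect cannot be canceled.

In case (b), $\partial_\nu p(t,x_0,\xi)$ is independent of $\xi$. We then let $v(t)$ be the mean of $u(t,\cdot)$ and take $g=1$. In both cases, for $w=w(t)$,

$$
Y=G*w+k*v,\qquad G(t)=(S(t)1)(x_0).\tag{6.3}
$$

Interior regularity gives $G\in C^\infty[0,T]$ and $G(0)=1$. Suppose that $\mathcal R$ is $\eta$-feasible with $\eta\le1$. All constants below are independent of $\mathcal R$ and $\eta$.

*Step 1: choice of a disturbance level.* For $1/2\le r\le1$, define

$$
e^{L(r)}=\sup\Big\{\int_0^{rT}|v|\,dt:\ \text{processes on }[0,T]\text{ with }w=w(t),\ |w|\le r\Big\}.
$$

For $w=1/2$ and small $\eta$, we have $(G*w)(8\eta)\ge3\eta$, hence $|(k*v)(8\eta)|\ge2\eta$. This rules out $k\equiv0$. By (6.1), it also shows that $L(1/2)\to\infty$ as $\eta\to0$, uniformly in $\mathcal R$. The function $L$ is nondecreasing, and it is finite by Definition 2.2(iii).

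We use Borel's classical growth argument. Start from $r_0=1/2$, put $r_{i+1}=r_i+L(r_i)^{-2/3}$, and continue as long as $L(r_{i+1})>L(r_i)+\sqrt{L(r_i)}$. Each such step raises $\sqrt L$ by at least $1/3$. The total increment of $r$ is thus at most $\sum_i(\sqrt{L(1/2)}+i/3)^{-4/3}$, which is less than $1/2$ for small $\eta$. Since $L(1)<\infty$, the procedure stops. We obtain $r<r'\le1$ such that

$$
L:=L(r)\ge L(1/2),\qquad r'=r+L^{-2/3},\qquad L(r')\le L+\sqrt L.\tag{6.4}
$$

We derive a contradiction for large $L$. Set

$$
\sigma=L^{7/4},\qquad\ell=L^{-9/8},\qquad h=L^{-2},\qquad\delta=L^{-8},
$$

and fix $s$ as in (6.2).

*Step 2: a constraint on inputs with bounded response.* Let $TL^{-2/3}\le\tau\le T$. Suppose that $\|q\|_{L^1(0,\tau)}\le2e^{L+\sqrt L}$ and $|k*q|\le C$ on $[0,\tau]$. We claim that

$$
\Big|\int_0^\ell e^{-st}q(t)\,dt\Big|\le e^{L-\sqrt L}.\tag{6.5}
$$

Extend $q$ by zero. Then $|k*q|\le Ce^{2L}$ everywhere. Since $\sigma\tau\ge TL^{13/12}$,

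$$
|\hat k(s)\hat q(s)|\le C+Ce^{2L-\sigma\tau/2}\le C.
$$

Hence $|\hat q(s)|\le Ce^{CL^{7/8}}$. The contribution of $t>\ell$ to $\hat q(s)$ is at most $2\exp(L+\sqrt L-L^{5/8}/2)$. These two bounds prove (6.5).

*Step 3: derivatives of the observation.* Fix any process with $|w|\le r$, and put $\zeta=k*v$. On $(-\infty,r'T]$ we have $|\zeta|\le C$ by (6.3). By (6.1) and (6.4), we also have $|\zeta^{(j)}|\le e^{2L}C^{j+1}(2j)!$ there.

Take $j=\lceil L\rceil$ and $t\le r'T$. If $c$ is small, the Taylor polynomial of $\zeta$ at $t$ of degree $j-1$ differs from $\zeta$ by at most $C$ on $[t-c/L,t]$. It is therefore bounded by $C$ on that interval. Markov's inequality for polynomials gives $|\zeta'(t)|\le CL^3$ and $|\zeta''(t)|\le CL^6$. Thus, on $[0,r'T]$,

$$
Y'=w+Q,\qquad Q:=G'*w+k'*v,\qquad|Q|\le CL^3,\quad|Q'|\le CL^6.\tag{6.6}
$$

*Step 4: a change of time.* Let $I=[t_0,t_0+h]\subset[0,rT]$, and let $c_I$ be a median of $v$ on $I$. Choose a measurable function $\omega$, supported in $I$, such that

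$$
|\omega|\le1,\qquad\int_I\omega\,dt=0,\qquad\omega\,(v-c_I)=|v-c_I|\ \text{ on }I.
$$

Put $\vartheta(t)=t+\delta\int_0^t\omega$ and $\theta=\vartheta^{-1}$. Both maps are the identity outside $I$.

On $[0,t_0+\ell]\subset[0,r'T]$, set $\tilde Y=Y\circ\theta$, $\tilde u=u\circ\theta$ and $\tilde v=v\circ\theta$. By rate independence, $(\tilde Y,\tilde u)\in\mathcal R$. Define $\tilde w$ as the bounded solution of the Volterra equation

$$
\tilde w+G'*\tilde w=\tilde Y'-k'*\tilde v .
$$

Then $\tilde Y=G*\tilde w+k*\tilde v$, and $\tilde w=w$ before $t_0$. By (6.6),

$$
\tilde w=\theta'\,(w\circ\theta)+\big(\theta'\,(Q\circ\theta)-Q\big)-G'*(\tilde w-w)-k'*(\tilde v-v).
$$

We have $|\theta'-1|\le2\delta$, $|\theta(t)-t|\le\delta h$ and $\|\tilde v-v\|_{L^1}\le3e^L$. Using (6.1) and (6.6), we obtain

$$
\|\tilde w\|_\infty\le(1+2\delta)r+CL^{-4}+C\ell(\|\tilde w\|_\infty+1)+Ce^{L-c/\ell}.
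$$

Hence $\|\tilde w\|_\infty\le r+C\ell\le r'$, and $(\tilde w,\tilde u)$ is a process. Extend it to $[0,T]$ with $\tilde w=0$ after $t_0+\ell$.

By (6.3) and (6.4), Step 2 applies to $q(t)=(\tilde v-v)(t_0+t)$ with $\tau=r'T-t_0$. This function vanishes on $(h,\ell)$. Changing variables in (6.5) gives

$$
\Big|\int_I(v-c_I)\Big[e^{-s(\vartheta(t)-t_0)}\vartheta'(t)-e^{-s(t-t_0)}\Big]dt\Big|\le e^{L-\sqrt L}.
$$

The constant $c_I$ could be inserted because the bracket has integral zero. The bracket equals $\delta\omega+O(\delta\sigma h)$, and $\sigma h=L^{-1/4}$. It follows that

$$
\int_I|v-c_I|\,dt\le2L^8e^{L-\sqrt L}.\tag{6.7}
$$

*Step 5: contradiction.* Cover $[0,rT]$ by $O(L^2)$ such intervals, with consecutive ones overlapping in length at least $h/2$. By (6.7), consecutive medians differ by at most $8L^{10}e^{L-\sqrt L}$. So there is a constant $c_*$ with

$$
\|v-c_*\|_{L^1(0,rT)}\le CL^{12}e^{L-\sqrt L}.
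$$

Apply Step 2 to $q=v$ with $\tau=r'T$. Since $|\int_0^\ell e^{-st}dt|\ge1/(4\sigma)$, we get $|c_*|\le CL^{14}e^{L-\sqrt L}$. Taking the supremum over all processes with $|w|\le r$ yields

$$
e^L\le CL^{14}e^{L-\sqrt L}.
$$

This is false for large $L$, and therefore for small $\eta$. □

**6.3. Remark.** In case (b), the obstruction disappears if the regulator may use a clock. Here $\hat k(s)=\prod_i(1+s/\mu_i)^{-1}$, where the $\mu_i$ are the radial Dirichlet eigenvalues. Let $F_n$ be the stable filter with transfer function $(1+s/n^2)^{-n}\prod_{i\le n}(1+s/\mu_i)$. Then $F_n*k$ is a probability density whose mean $1/n+\sum_{i>n}1/\mu_i$ tends to zero. The classical internal-model law $v=-F_n*(Y-k*v)$ gives $Y=d-F_n*k*d$ with $d=y_1(\cdot,x_0)$. By (2.5), this tends to zero uniformly in time and in admissible $w$.

Theorems 5.2, 5.3 and 6.2 combine into the following statement about the minimax problem with one sensor.

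**6.4. Theorem.** *Assume* (H1). *Consider problem* (P) *on a finite interval $[0,T]$, with $K=\{x_0\}$ and a single sensor at $x_0$.*

(i) *Under* (H2), *with the profile free in $C_c^\infty(\gamma)$, one has $\eta_*=0$ both for proportional and for three-position regulators.*

(ii) *For each fixed bounded profile, $\eta_*>0$ in the class of all rate-independent regulators.*

(iii) *For the heat equation in a ball centered at $x_0$, $\eta_*>0$ in the class of all rate-independent regulators, with no restriction on the spatial form of the control.*

*In particular, for the heat equation and memoryless regulators, the minimax value is a discontinuous function of the domain, in the $C^\infty$ topology, at every ball centered at the sensor.*

We do not know which domains with analytic boundary, other than the centered ball, have $\eta_*>0$ when the profile is free.
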